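\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dcov}{\mathrm{dCov}}
\newcommand{\Rdcov}{\mathrm{RdCov}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Worst-case Power of Multivariate Rank-based Independence Tests using Measure Transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deb and Sen obtained a distribution-free test of independence by evaluating distance covariance at ranks defined through measure transportation. We determine the worst-case cost of this substitution, and show that no other use of the ranks avoids a curse of dimensionality. Consider absolutely continuous random vectors in the unit balls of $\R^{d_1}$ and $\R^{d_2}$, with fixed dimensions $d=d_1\ge d_2$. Distance covariance $\delta$ can be detected from order $\delta^{-2}$ observations. On Halton and other low-discrepancy grids, the rank distance covariance test needs order $\delta^{-(d+2)}$ observations in the worst case if $d_1>d_2$, and order $\delta^{-(d+2)}\log^{d+1}(1/\delta)$ if $d_1=d_2$. Both orders are exact, and come from an optimal inequality between distance covariance and its rank version. For $d\ge3$ we then construct two distributions whose means are at least $n^{-6/(d+2)}$ apart, and which the ranks of $n$ observations on such a grid asymptotically cannot distinguish. On the regular lattice the same is true at distance of order $n^{-1/d}$. For $d\ge 3$, another distribution-free rank test attains the rate $n^{-1/d}$ on Halton grids and on lattices.
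\end{abstract}

\section{Introduction}

Suppose that $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent copies of $(X,Y)\in\R^{d_1}\times\R^{d_2}$, where $d:=d_1\ge d_2$, and that we wish to test
\[
\mathrm H_0: X\text{ and }Y\text{ are independent}\qquad\text{versus}\qquad \mathrm H_1:\text{ not }\mathrm H_0 .
\]
Deb and Sen \cite{DS}, building on \cite{CGHH,HBCM}, match each of the two samples optimally to a fixed grid in the unit cube. They then compute the distance covariance ($\dcov$) of \cite{SRB} from the matched grid points, which serve as ranks; see also \cite{SDH}. The resulting \emph{rank distance covariance} ($\Rdcov$) test is exactly distribution-free, and is consistent against every fixed alternative with absolutely continuous marginals. Consistency does not say how many observations are needed, and so two questions remain.

\medskip\noindent\textbf{(I) The cost for this test}: How small can $\Rdcov$ be when $\dcov$ is given, and how much dependence can the test overlook? In \cite[Appendix C.3]{DS} the normalized versions of the two measures are found to be almost equal for bivariate normal laws, and their relationship is suggested as a research problem.

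\medskip\noindent\textbf{(II) The cost for any test}: Can a better statistic, computed from the same ranks, recover what has been lost?

\medskip
We study these questions in fixed dimension, for absolutely continuous vectors of norm at most one. The benchmark is ordinary distance covariance, which detects all alternatives with $\dcov\gg n^{-1/2}$. Our contributions are the following.

\medskip\noindent\textbf{(i) An optimal comparison}: We prove that $\dcov\le C\,\Rdcov^{2/(d+2)}$ if $d_1>d_2$. If $d_1=d_2$, an additional factor $\log^{(d+1)/(d+2)}(1/\Rdcov)$ is necessary and sufficient for small $\Rdcov$ (Theorem~\ref{th:pop}).

\medskip\noindent\textbf{(ii) The exact separation rate}: On low-discrepancy grids, including the Halton grids recommended in \cite{DS}, the $\Rdcov$ test has worst-case separation rate $n^{-1/(d+2)}$, multiplied by $(\log n)^{(d+1)/(d+2)}$ if $d_1=d_2$ (Theorem~\ref{th:rate}).

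\medskip\noindent\textbf{(iii) A limit for all rank tests}: Let $d\ge3$. On these grids, and on a typical realization of a random grid, every rank test misses some alternative whose ordinary covariance has order $n^{-6/(d+2)}$ (Theorem~\ref{th:blind} and Corollary~\ref{cor:blind}). So no change of statistic can multiply the exponent in (ii) by more than six, and the parametric rate is out of reach for $d\ge11$. The same construction applies to two-sample testing.

\medskip\noindent\textbf{(iv) An attainable improvement}: For $d\ge3$, a distribution-free rank test attains the rate $n^{-1/d}$ on Halton grids and on lattices (Theorem~\ref{th:best}). On lattices this is optimal among all rank tests. On Halton grids we do not close the gap between $1/d$ and $6/(d+2)$.

\medskip
The closest power results concern local alternatives in a fixed smooth model. There, tests based on transport ranks have nontrivial power at the parametric rate \cite{SHDH}, and suitable ones satisfy Hodges--Lehmann and Chernoff--Savage bounds over structured families \cite{DBS}. Rates of convergence for rank maps under regularity conditions are given in \cite{GS}. The curse of dimensionality discussed in \cite{MWMA,WMMA} concerns the estimation of rank maps and rank energy. Slow estimation does not imply low power, as \cite{SHDH} illustrates. A loss of power of the rank energy test is shown in \cite{GSBG} when the dimension diverges and the sample size is fixed. We are not aware of earlier versions of (i)--(iv). Our proofs adapt several classical devices, which we credit where they are used.

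Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:pop} and~\ref{sec:test} answer question \textbf{(I)}, and Section~\ref{sec:all} addresses question \textbf{(II)}. Section~\ref{sec:dis} lists limitations and open problems. The proofs are in Appendix~\ref{app:proofs}, and an auxiliary estimate is in Appendix~\ref{app:aux}.

\section{Multivariate ranks and distance covariance}\label{sec:pre}

We write $|A|$ for Lebesgue measure, $\kappa$ for the uniform law on the unit sphere $\mathcal S^{d-1}$, and $x^{(k)}$ for the $k$th coordinate of $x$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the dimensions, the level $\alpha\in(0,1)$ and the grid constant $\Lambda$ below, unless stated otherwise. A prime marks the $Y$-counterpart of an object defined for $X$.

\subsection{Ranks and grids}
Let $\mathcal P$ be the class of laws of $(X,Y)$ whose two marginals are absolutely continuous and supported in the unit balls. The population rank map $R$ is the gradient of a convex function that pushes the law of $X$ to the uniform law on $[0,1]^{d}$. Given a grid $\mathcal H_n$ of $n$ distinct points in $[0,1]^d$, the empirical ranks $\hat R_1,\ldots,\hat R_n$ are the arrangement of $\mathcal H_n$ that maximizes $\sum_iX_i\cdot\hat R_i$. For an i.i.d.\ absolutely continuous sample, all $n!$ arrangements are equally likely \cite[Proposition 2.2]{DS}. Set $\Rdcov(X,Y):=\dcov(R(X),R'(Y))$. Let $\dcov_n$ and $\Rdcov_n$ be the distance covariances of the empirical laws of $(X_i,Y_i)$ and $(\hat R_i,\hat R_i')$.

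Write $\#B$ for the number of grid points in $B$. Each condition below is required for some fixed $\Lambda\ge1$ and all large $n$. Boxes and cubes in these conditions are axis-parallel subsets of the unit cube.
\begin{itemize}
\item[\textbf{(G1)}] $\big|\#B-n|B|\big|\le(\log n)^\Lambda$ for all boxes $B$, and the grid points have distinct first coordinates.
\item[\textbf{(G2)}] $\big|\#B-n|B|\big|\le(\log n)^\Lambda(1+n|B|)^{1/2}$ for all boxes $B$.
\item[\textbf{(G3)}] $\#B\le\Lambda(1+n|B|)$ for all cubes $B$.
\end{itemize}

\begin{remark}[Examples]
Halton grids, and $\{i/n\}$ in dimension one, satisfy all three conditions. For \textbf{(G1)} see \cite[Chapter 3]{Nie}. For \textbf{(G3)}, the Chinese remainder theorem shows that an elementary Halton box of volume at most $1/n$ holds at most one point. An i.i.d.\ uniform grid satisfies \textbf{(G2)} almost surely, by Bernstein's inequality and a union bound. The lattice $\{1/k,\ldots,1\}^d$, with $n=k^d$, satisfies \textbf{(G3)}.
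\end{remark}

\subsection{Two representations of distance covariance}
For $\|x\|\le\sqrt d$, let $\Phi(x)$ be the function $(a,t)\mapsto\one(a\cdot x\le t)$ in $L^2(\mathcal S^{d-1}\times[-\sqrt d,\sqrt d])$. We scale the measure $d\kappa\,dt$ so that $\|\Phi(x)-\Phi(y)\|^2=2\|x-y\|$. Let $\sigma$ be the joint law of $(X,Y)$ minus the product of its marginals. Then \cite{SRB,Lyons}
\begin{equation}\label{eq:rep}
\dcov^2(X,Y)=\Big\|\int\Phi(x)\otimes\Phi'(y)\,d\sigma\Big\|^2
=c\iint\frac{|\hat\sigma(\xi,\xi')|^2}{\|\xi\|^{d_1+1}\|\xi'\|^{d_2+1}}\,d\xi\,d\xi' .
\end{equation}
Similarly, $\|\int\Phi\,d\sigma\|^2=c\int|\hat\sigma(\xi)|^2\|\xi\|^{-d-1}d\xi$ for a signed measure $\sigma$ of total mass zero on $[0,1]^d$. Let $H^s$ denote the $L^2$-Sobolev space, and put $s_i=(d_i+1)/2$. By Parseval's identity and the Cauchy--Schwarz inequality, every smooth compactly supported $G$ satisfies
\begin{equation}\label{eq:dual}
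\Big|\int G\,d\sigma\Big|\lesssim\|G\|_{H^{s_1}\otimes H^{s_2}}\,\dcov(X,Y).
\end{equation}
Uniformly over $\mathcal P$ we therefore have
\begin{equation}\label{eq:basic}
|\Cov(X^{(k)},Y^{(l)})|\lesssim\dcov(X,Y),\qquad \E|\dcov_n-\dcov(X,Y)|\lesssim n^{-1/2}.
\end{equation}
The first bound is \eqref{eq:dual} for a cut-off version of $x^{(k)}y^{(l)}$. The second follows from \eqref{eq:rep} because $\Phi$ and $\Phi'$ are bounded. It gives the $n^{-1/2}$ benchmark quoted in the Introduction.

\section{Comparing the two measures of dependence}\label{sec:pop}

Define an increasing function $\omega$ by $\omega(0)=0$ and
\[
\omega(r):=r^{2/(d+2)}\log^{\beta}(e^d+1/r),\qquad
\beta:=\begin{cases}(d+1)/(d+2),&d_1=d_2,\\0,&d_1>d_2.\end{cases}
\]
The following result is proved in Appendices~\ref{pf:upper} and~\ref{pf:sharp}.

\begin{theorem}[Optimal comparison]\label{th:pop}
Let $d=d_1\ge d_2\ge1$.
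\begin{itemize}
\item[(a)] Every law in $\mathcal P$ satisfies $\dcov(X,Y)\le C\,\omega(\Rdcov(X,Y))$.
\item[(b)] For every small $r>0$, some law in $\mathcal P$ has $\Rdcov(X,Y)\le r$ and $\Cov(X^{(1)},Y^{(1)})\ge c\,\omega(r)$. Its marginals do not depend on $r$, and each is uniform on a union of two boxes.
\end{itemize}
\end{theorem}

\begin{remark}[The roles of the two dimensions]
The exponent involves only the larger dimension. The reason is that the negative part of $\sigma$ is bounded by the product law, so an oscillation of $\sigma$ on a product of slabs of widths $h$ and $h'$ carries mass of order at most $hh'$. When $d_1=d_2$, all shapes with the same value of $hh'$ are equally hard to detect. Their contributions to the covariance add, while their contributions to $\Rdcov$ are nearly orthogonal. This produces the logarithm.
\end{remark}

Part (a) assumes no regularity of the rank maps. Instead we use the next lemma, proved in Appendix~\ref{pf:geom}. It says that half-spaces, when pulled back to rank space, have boundaries of bounded size in mean square. For a convex $\varphi:\R^d\to\R$, a unit vector $a$ and $t\in\R$, put
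\[
F_-:=\{u:a\cdot x\le t\text{ for some }x\in\partial\varphi(u)\},\qquad
F_+:=\{u:a\cdot x\ge t\text{ for some }x\in\partial\varphi(u)\}.
\]
These closed sets cover $\R^d$. Let $Z_h=Z_h(a,t)$ be the set of points within distance $h$ of both, and let $\Omega$ be the centered ball of radius $2d$.

\begin{lemma}\label{lem:geom}
In any dimension, if $\varphi$ is convex and $1$-Lipschitz, then $\int_\R|Z_h(a,t)\cap\Omega|^2\,dt\le Ch^2$ for every unit vector $a$ and every $h>0$.
\end{lemma}

Bounds on the average oscillation of $\partial\varphi$ appear in \cite{CDM}, and the first step of our proof is of that kind. Such a bound controls the first power of $|Z_h\cap\Omega|$. The optimal exponent in Theorem~\ref{th:pop} needs the square.

\section{Worst-case power of the rank distance covariance test}\label{sec:test}

The test of \cite{DS} rejects when $n\Rdcov_n^2\ge c_n$, where $c_n:=\inf\{c:\PP_{\mathrm H_0}(n\Rdcov_n^2\ge c)\le\alpha\}$. We use one result about it \cite[Theorem 4.1]{DS}. If the empirical laws of the grids converge weakly to the uniform laws, then under $\mathrm H_0$ the statistic $n\Rdcov_n^2$ converges in distribution to a nondegenerate weighted sum of independent $\chi_1^2$ variables. In particular, the limit is continuous and $c_n=O(1)$. Set
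\[
\delta_n:=n^{-1/(d+2)}(\log n)^\beta\asymp\omega(n^{-1/2}).
\]

\begin{theorem}[Exact separation rate]\label{th:rate}
Let $d=d_1\ge d_2\ge1$, and suppose that both grids satisfy \textbf{(G1)}.
\begin{itemize}
\item[(a)] For large $n$ and all data in the unit balls, $\dcov_n\le C\omega(\max\{\Rdcov_n,n^{-1/2}\})$. Consequently, for a large enough constant $C'$, the power tends to one uniformly over the laws in $\mathcal P$ with $\dcov(X,Y)\ge C'\delta_n$.
\item[(b)] For every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$, the power is at most $\alpha+\eta$ at some law in $\mathcal P$ with $\Cov(X^{(1)},Y^{(1)})\ge c_\eta\delta_n$.
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{pf:upper} and~\ref{pf:rate}. By \eqref{eq:basic}, the rate is $\delta_n$ whether separation is measured by distance covariance or by ordinary covariance.

\begin{remark}[Method of proof]
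Theorem~\ref{th:rate} does not follow from Theorem~\ref{th:pop} by estimating the rank maps, since the statistic must be controlled to accuracy $n^{-1/2}$. For (a) we apply the geometric argument directly to the empirical ranks. For (b) we couple the ranks with those of a null sample.
\end{remark}

\section{Limits for all tests based on multivariate ranks}\label{sec:all}

\subsection{Distributions that the ranks cannot distinguish}

The next theorem, proved in Appendices~\ref{pf:blind} and~\ref{pf:lattice}, does not refer to any test statistic.

\begin{theorem}\label{th:blind}
Let $d\ge3$, and suppose that either
\begin{itemize}
\item[(a)] the grids $\mathcal H_n$ satisfy \textbf{(G2)}, and $\Delta_n:=n^{-6/(d+2)}$; or
\item[(b)] $n=k^d$, $\mathcal H_n=\{1/k,\ldots,1\}^d$, and $\Delta_n:=n^{-1/d}/16$.
\end{itemize}
For large $n$ there are absolutely continuous laws $\mu_n^+,\mu_n^-$ on the unit ball, depending on $\mathcal H_n$, whose means are at least $\Delta_n$ apart and which have the following property. If $X_i\sim\mu_n^{\zeta_i}$ independently, then the total variation distance between the law of $(\hat R_1,\ldots,\hat R_n)$ and the uniform law on arrangements tends to zero, uniformly in $\zeta\in\{+,-\}^n$.
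\end{theorem}

\begin{corollary}\label{cor:blind}
In the setting of Theorem~\ref{th:blind}, there are laws in $\mathcal P$ with $\|\Cov(X,Y^{(1)})\|\ge\Delta_n/4$ at which every level $\alpha$ independence test that uses the $X_i$'s only through their ranks has power at most $\alpha+o(1)$. Likewise, every level $\alpha$ two-sample test based on the pooled ranks of $n$ observations has power at most $\alpha+o(1)$ at $(\mu_n^+,\mu_n^-)$.
\end{corollary}

For the first claim, draw a fair sign $\zeta$, let $X\sim\mu_n^\zeta$, and let $Y$ be $(\zeta/2,0,\ldots,0)$ plus an independent uniform vector in the ball of radius $1/2$. Then apply the theorem conditionally on the signs and the $Y_i$'s. The second claim is immediate.

\begin{remark}[The idea behind part (a)]
Any $d$ grid points lie in a hyperplane. If an observation is certain to be matched to one of them, moving it orthogonally to that hyperplane changes the value of every competing assignment by the same amount. The ranks do not notice the move. We use heavy atoms to hold the transport potential nearly fixed, and place many light atoms between them. Each light atom is then confined to its own set of $d$ grid points, as long as it is drawn at most $d$ times. A probability of $n^{-1-1/d}$ per light atom is already small enough for this, which is why the exponent has order $1/d$.
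\end{remark}

\subsection{A rank test with a better rate}

Let $T_n$ be the supremum of the sample distance covariance of $(x_i,y_i)_{i\le n}$ over all points of the unit balls such that $\{(\hat R_i,x_i)\}$ and $\{(\hat R_i',y_i)\}$ are cyclically monotone. Thus $T_n$ is the largest distance covariance compatible with the observed ranks. It is a function of the ranks, so it is distribution-free under $\mathrm H_0$.

\begin{theorem}\label{th:best}
Let $d\ge3$, and suppose that both grids satisfy \textbf{(G3)}. The test that rejects when $T_n$ exceeds its null $(1-\alpha)$-quantile has power tending to one, uniformly over the laws in $\mathcal P$ with $\dcov(X,Y)\ge Cn^{-1/d}$.
\end{theorem}

See Appendix~\ref{pf:best} for the proof. By Corollary~\ref{cor:blind}, this rate is optimal when the grid for $X$ is the lattice.

\section{Discussion}\label{sec:dis}

For bounded data, Halton grids and $d\ge3$, the exponent of $1/\delta$ in the worst-case sample size is $d+2$ for rank distance covariance. Another rank test lowers it to $d$, and no rank test lowers it below $(d+2)/6$. Without ranks it equals $2$.

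These are worst-case statements. The alternatives change with $n$, and those in Theorems~\ref{th:rate}(b) and~\ref{th:blind} are close to singular, so there is no conflict with \cite{SHDH,DBS}. They are also chosen with knowledge of the grid. The lower bounds therefore do not cover a grid that is drawn afresh for each test, or data that are standardized before ranking. The best exponent on Halton grids remains open, and we do not have an efficient algorithm for $T_n$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{pf:geom}

Let $\mathbf e_k$ be the coordinate vectors, put $\rho=2\sqrt d\,h$, and set
\[
\Theta(u):=\sum_{k=1}^d\big[\varphi(u+\rho\mathbf e_k)+\varphi(u-\rho\mathbf e_k)-2\varphi(u)\big].
\]
The $k$th term is nonnegative, and its integral along any line in direction $\mathbf e_k$ is at most $2\rho^2$. Hence $\int_\Omega\Theta\lesssim h^2$.

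Take $y\in\partial\varphi(u)$ and $x\in\partial\varphi(p)$ with $\|p-u\|\le h$. The convex function $g(v)=\varphi(u+v)-\varphi(u)-y\cdot v$ lies between $0$ and $\Theta(u)$ on the convex hull of the points $\pm\rho\mathbf e_k$. This hull contains the ball of radius $2h$. Since $x-y\in\partial g(p-u)$, we get $h\|x-y\|\le\Theta(u)$. Thus, for all $r\in\R$,
\begin{equation}\label{eq:support}
\varphi(u+ra)\ge\varphi(p)+x\cdot(u+ra-p)\ge\varphi(u)+r\,a\cdot x-\Theta(u).
\end{equation}

Fix a line $u(s)=u_0+sa$. Let $b(s)$ be the right derivative of $\varphi(u(s))$, which is nondecreasing. Let $b^-(s)$ and $b^+(s)$ be the minimum and maximum of $a\cdot x$ over $x\in\partial\varphi(p)$ and $\|p-u(s)\|\le h$. Then $u(s)\in Z_h(a,t)$ if and only if $b^-(s)\le t\le b^+(s)$. Optimizing \eqref{eq:support} over $r>0$ and over $r<0$ gives
\[
\int_0^\infty\big(b^+(s)-b(s+r)\big)_+dr\le\Theta(u(s)),\qquad
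\int_0^\infty\big(b(s-r)-b^-(s)\big)_+dr\le\Theta(u(s)).
\]
Let $\ell(t)$ be the length of the part of the line in $Z_h(a,t)\cap\Omega$. With $s$ and $s'$ ranging over the chord of $\Omega$,
\begin{align*}
\int\ell(t)^2dt&\le2\iint_{s<s'}\big(b^+(s)-b^-(s')\big)_+\,ds\,ds'\\
&\le2\iint_{s<s'}\Big[\big(b^+(s)-b(\tfrac{s+s'}2)\big)_++\big(b(\tfrac{s+s'}2)-b^-(s')\big)_+\Big]ds\,ds'
\le8\int\Theta(u(s))\,ds .
\end{align*}
Integrate over the lines parallel to $a$ that meet $\Omega$, and apply the Cauchy--Schwarz inequality. \qed

\medskip
We will use the lemma in the following form: for $j\ge0$ and every $a$,
\begin{equation}\label{eq:P}
P_j=P_j(a,t):=1+2^j\big|Z_{5d\,2^{-j}}\cap\Omega\big|\qquad\text{satisfies}\qquad\int_{-1}^1P_j^2\,dt\le C .
\end{equation}

\subsection{Proof of Theorems~\ref{th:pop}(a) and~\ref{th:rate}(a)}\label{pf:upper}

We treat both cases together. Let $(U,X,V,Y)$ be either $(R(X),X,R'(Y),Y)$ or a uniform draw from the $n$ quadruples $(\hat R_i,X_i,\hat R_i',Y_i)$. The pair $(U,X)$ lies in a cyclically monotone set. Rockafellar's construction \cite{Roc} gives a convex $\varphi$ with $X\in\partial\varphi(U)$. This $\varphi$ is a supremum of affine functions with slopes in the unit ball, so it is $1$-Lipschitz. The same holds for $(V,Y)$. Write $\sigma(\cdot)$ for expectation under the joint law minus expectation under the product of the laws of $(U,X)$ and $(V,Y)$.

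Fix integers $J\ge0$ and $k_0\ge\cdots\ge k_J=0$. Assume for now that the laws of $U$ and $V$ give mass at most $C|B|$ to each dyadic cube $B$ of side at least $2^{-J}$ and $2^{-k_0}$, respectively.

\medskip\noindent\textbf{Step 1: Smoothing a half-space.} Fix $(a,t)$ and put $I=\one(a\cdot X\le t)$. Let $\chi$ be a smooth cutoff, supported in $\Omega$ and equal to one on the unit cube. Let $\varrho_j$ be a standard mollifier supported in the ball of radius $2^{-j}$. Define $f_{-1}=0$, $e_0=\chi$, and
\[
f_j=\chi\,(\one_{F_-}*\varrho_j),\qquad g_j=f_j-f_{j-1}\quad(j\ge0),\qquad e_j=\chi\,(\one_{Z_{3\cdot2^{-j}}}*\varrho_j)\quad(j\ge1).
\]
If $u\notin Z_h$, the ball of radius $h$ around $u$ misses one of $F_-$ and $F_+$. Moreover, $e_j=1$ on the part of $Z_{2\cdot2^{-j}}$ in the unit cube. Hence, for $j\le J$,
\begin{equation}\label{eq:env}
|I-f_j(U)|\le e_j(U),\qquad|g_j(U)|\le e_j(U),\qquad\E e_j(U)\lesssim P_j2^{-j}.
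\end{equation}
For the last bound, cover the support of $e_j$ in the unit cube by dyadic cubes of side $2^{-j}$.

Let $\phi_j$ stand for either $g_j$ or $e_j$. Its derivatives of order $r$ are $O(2^{jr})$, and its support has measure $O(P_j2^{-j})$. So $\|\phi_j\|_{H^r}^2\lesssim P_j2^{j(2r-1)}$ for each fixed integer $r\ge0$, and by interpolation for each fixed real $r\ge0$. For $j\le l$ this gives
\[
|\langle\phi_j,\phi_l\rangle_{H^{s_1}}|\le\|\phi_j\|_{H^{s_1+1}}\|\phi_l\|_{H^{s_1-1}}\lesssim2^{-(l-j)}\big(P_j2^{jd_1}P_l2^{ld_1}\big)^{1/2}.
\]
Consequently, for any functions $v_j\in H^{s_2}$,
\begin{equation}\label{eq:orth}
\Big\|\sum_j\phi_j\otimes v_j\Big\|^2_{H^{s_1}\otimes H^{s_2}}\lesssim\sum_jP_j2^{jd_1}\|v_j\|_{H^{s_2}}^2 .
\end{equation}

\noindent\textbf{Step 2: Smoothing a product.} We combine a sparse tensor approximation \cite{Smo} with a smooth majorant of its error, as in proofs of Erd\H os--Tur\'an inequalities. Fix also $(a',t')$, and set
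\[
G=\sum_{j\le J}g_j\otimes f'_{k_j},\qquad M=\sum_{j\le J}e_j\otimes e'_{k_j}.
\]
Then
\[
II'=G(U,V)+\sum_{j\le J}g_j(U)\big(I'-f'_{k_j}(V)\big)+\big(I-f_J(U)\big)I' .
\]
By \eqref{eq:env}, the middle sum is at most $M(U,V)$ in absolute value. The joint expectation of $M$ equals its product expectation plus $\sigma(M)$. Therefore
\[
|\Cov(I,I')|\le|\sigma(G)|+|\sigma(M)|+C\sum_{j\le J}P_jP'_{k_j}2^{-j-k_j}+CP_J2^{-J}.
\]
Bound the first two terms by \eqref{eq:dual} for $(U,V)$ and by \eqref{eq:orth}. Now take the $L^2$ norm in $(a,t,a',t')$, where only $|t|,|t'|\le1$ contribute. By \eqref{eq:P} and $f_k'=\sum_{l\le k}g_l'$, both $\int\|f_k'\|^2_{H^{s_2}}dt'$ and $\int\|e_k'\|^2_{H^{s_2}}dt'$ are $O(2^{kd_2})$. Using \eqref{eq:rep} and \eqref{eq:P}, we obtain
\begin{equation}\label{eq:master}
\dcov(X,Y)\lesssim\dcov(U,V)\Big(\sum_{j\le J}2^{jd_1+k_jd_2}\Big)^{1/2}+\sum_{j\le J}2^{-j-k_j}.
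\end{equation}

\noindent\textbf{Step 3: Choosing the scales.} Let $r>0$ satisfy $r\ge\dcov(U,V)$. We may assume that $r$ is small.

If $d_1=d_2$, take $k_j=J-j$ and $2^{-J}\asymp(r^2/\log(1/r))^{1/(d+2)}$. The right side of \eqref{eq:master} is then $O(r\sqrt J\,2^{Jd/2}+J2^{-J})=O(\omega(r))$.

If $d_1>d_2$, take $k_j=\lfloor\vartheta(J-j)\rfloor$ with $\vartheta=(d_1+2)/(d_2+2)$. As $1<\vartheta<d_1/d_2$, both sums are dominated by their last terms. With $2^{-J}\asymp r^{2/(d+2)}$, the bound is $O(r2^{Jd/2}+2^{-J})=O(\omega(r))$.

In the population case $U$ and $V$ are uniform, so Theorem~\ref{th:pop}(a) follows. In the empirical case take $r=\max\{\Rdcov_n,n^{-1/2}\}$. The finest side used in dimension $d_i$ is then at least $c(n\log n)^{-1/(d_i+2)}$, so \textbf{(G1)} implies our assumption on dyadic cubes. This proves the inequality in Theorem~\ref{th:rate}(a).

Finally, if the test accepts, then $\Rdcov_n\lesssim n^{-1/2}$, and hence $\dcov_n\le C_0\delta_n$. When $\dcov(X,Y)\ge2C_0\delta_n$, this event has probability $O(n^{-1/2}/\delta_n)\to0$ by \eqref{eq:basic}. \qed

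\subsection{Proof of Theorem~\ref{th:pop}(b)}\label{pf:sharp}

Fix a step function $\psi$ supported on $[-2,-1)\cup[1,2)$, such that $|\psi|\le1$, $\psi=-b<0$ on $[-2,-1)$, and $\int s^k\psi(s)\,ds=0$ for $0\le k\le d+1$. To find one, solve the moment equations on $d+2$ subintervals of $[1,2)$ and rescale. The system is invertible, because a polynomial of degree at most $d+1$ with zero integral on $d+2$ disjoint intervals vanishes. Note that $\int_0^\infty\psi=b$. Write $\psi_h(s)=\psi((s-\frac12)/h)$.

For a large integer $J$, define pairs $(h_j,h_j')$, $j\in\mathcal J$, as follows. If $d_1=d_2$, they are $(2^{-j},2^{j-J})$ for $J/4\le j\le3J/4$. If $d_1>d_2$, there is a single pair, $(2^{-J},1/8)$. The functions $\psi_{h_j}$ have disjoint supports. So, for $0<\theta\le1$,
\begin{equation}\label{eq:copula}
1+\theta\sum_{j\in\mathcal J}\psi_{h_j}(s)\psi_{h_j'}(t)
\end{equation}
is the density of a pair $(S,T)$ with uniform marginals on $[0,1]$. With $q(s)=s+\one(s>\frac12)$, we have
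\begin{equation}\label{eq:cov}
\Cov(q(S),q(T))=\theta b^2\sum_jh_jh_j'\asymp\theta|\mathcal J|2^{-J}.
\end{equation}

Set $w_j=\int_{[0,1]^{d_1}}\psi_{h_j}(u^{(1)})\Phi(u)\,du$, and define $w_j'$ in the same way. We claim that
\begin{equation}\label{eq:small}
\Big\|\sum_jw_j\otimes w_j'\Big\|^2\lesssim|\mathcal J|2^{-J(d+2)},\qquad\sum_j\big(\|w_j\|+\|w_j'\|\big)\lesssim1 .
\end{equation}
In the Fourier form of $\langle w_j,w_l\rangle$, replace $\|\xi\|$ by the smaller quantity $|\xi^{(1)}|$, and integrate out the other frequencies by Plancherel's theorem. The function $\Psi(z)=|\hat\psi(z)|\,|z|^{-(d_1+1)/2}$ is bounded and integrable, by the moment conditions. Hence
\[
|\langle w_j,w_l\rangle|\lesssim(h_jh_l)^{(d_1+3)/2}\int\Psi(h_jz)\Psi(h_lz)\,dz\lesssim(h_jh_l)^{(d_1+2)/2}\,2^{-|j-l|/2}.
\]
The analogous bound holds for the $w_j'$. Summation gives \eqref{eq:small}.

Now take $\theta=1$ and $X=(q(S),U_2,\ldots,U_{d_1})/(2\sqrt{d_1})$, where the $U_k$ are independent uniform variables. Construct $Y$ from $T$ in the same way, with new uniform variables. A coordinatewise increasing map is the gradient of a convex function, so $R(X)=(S,U_2,\ldots,U_{d_1})$. Thus $\Rdcov(X,Y)=\|\sum_jw_j\otimes w_j'\|$. Choose $J$ so that $|\mathcal J|2^{-J(d+2)}$ is of order $r^2$ and small enough to give $\Rdcov(X,Y)\le r$. Then \eqref{eq:cov} is of order $\omega(r)$. \qed

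\subsection{Proof of Theorem~\ref{th:rate}(b)}\label{pf:rate}

Use \eqref{eq:copula} with $|\mathcal J|2^{-J(d+2)}\asymp1/n$ and a small fixed $\theta$. Put
\[
X=(q(S)\mathbf e_1+\tau\xi)/3,\qquad Y=(q(T)\mathbf e_1+\tau\xi')/3,
\]
where $\xi,\xi'$ are independent and uniform in the unit balls, and $0<\tau\le1$. This law lies in $\mathcal P$, and $\Cov(X^{(1)},Y^{(1)})\asymp\theta\delta_n$ by \eqref{eq:cov}.

At $\tau=0$, the almost surely unique optimal assignment pairs the ordered $S_i$'s with the grid points ordered by first coordinate, and similarly for the $T_i$'s. Choose $\tau=\tau_n>0$ so small that both assignments are unchanged with probability at least $1-1/n$. It then suffices to study these ordered ranks. Let
\[
V_i=\Phi'(\hat R_i')-\frac1n\sum_l\Phi'(\hat R_l'),\qquad W=\sum_i\Phi(\hat R_i)\otimes V_i,
\]
so that $\Rdcov_n=\|W\|/n$. Lemma~\ref{lem:strip}, together with the binomial variance of the counts at the two endpoints, shows that every interval $A\subset[0,1]$ satisfies
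\begin{equation}\label{eq:block}
\E\Big\|\frac1n\sum_{i:S_i\in A}\Phi(\hat R_i)-\int_{u\in[0,1]^d:\,u^{(1)}\in A}\Phi(u)\,du\Big\|^2\lesssim\frac1n .
\end{equation}
The same holds on the $Y$ side.

\medskip\noindent\textbf{Step 1: Coupling with the null.} Let $I$ be the smallest interval containing the supports of all the $\psi_{h_j}$. Then $J|I|\to0$. Replace each $S_i\in I$ by an independent uniform point of $I$, and keep the other $S_i$'s. Since $\int\psi=0$, the new sample is i.i.d.\ uniform and independent of the $T_i$'s. Its statistic $W^0$ therefore has the null law. The ranks of observations outside $I$ have not changed. So $W-W^0=W_I-W_I^0$, where the subscript restricts the sum to $S_i\in I$.

\medskip\noindent\textbf{Step 2: Bounding $W_I$.} The jumps of the $\psi_{h_j}$ divide $I$ into $O(J)$ intervals $A$, and each $\psi_{h_j}$ is nonzero on $O(1)$ of them. Condition on all the $T_i$'s and on the interval containing each $S_i$, counting the two components of $[0,1]\setminus I$ as intervals. The ranks within different intervals are then independent uniform arrangements.

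Let $n_A$ be the number of observations in $A$, and let $\bar\Phi_A$ be their average value of $\Phi(\hat R_i)$, with $\bar\Phi_A=0$ if $n_A=0$. Two distinct centered features from the same interval have expected inner product $O(1/n_A)$. The $V_i$ are bounded, so
\[
\E\Big\|W_I-\sum_A\bar\Phi_A\otimes\sum_{i:S_i\in A}V_i\Big\|^2\lesssim\E\sum_An_A=n|I| .
\]
Put $\hat w_j'=n^{-1}\sum_i\psi_{h_j'}(T_i)V_i$. Given only the $T_i$'s, the sum $\sum_{i:S_i\in A}V_i$ has variance $O(n|A|)$. Because $\sum_iV_i=0$, its mean is $n\theta|A|\sum_j\psi_{h_j}(A)\hat w_j'$, where $\psi_{h_j}(A)$ is the value on $A$. With $\hat w_j=\sum_A\psi_{h_j}(A)|A|\bar\Phi_A$, it follows that
\[
\E\Big\|W_I-n\theta\sum_j\hat w_j\otimes\hat w_j'\Big\|\lesssim\sqrt{nJ|I|}=o(\sqrt n).
\]
Both $n_A/n-|A|$ and $n^{-1}\sum_i\psi_{h_j'}(T_i)$ have second moment at most $1/n$. Together with \eqref{eq:block}, this gives $\E\|\hat w_j-w_j\|^2+\E\|\hat w_j'-w_j'\|^2\lesssim1/n$. By \eqref{eq:small},
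\[
\E\Big\|\sum_j\hat w_j\otimes\hat w_j'\Big\|\lesssim n^{-1/2}+J/n .
\]
Thus $\E\|W_I\|\le(C\theta+o(1))\sqrt n$. The same argument with $\theta=0$ gives $\E\|W_I^0\|=o(\sqrt n)$.

\medskip\noindent\textbf{Step 3: Power.} By Markov's inequality, the power is at most
\[
\PP\big(\|W^0\|/\sqrt n\ge\sqrt{c_n}-\sqrt\theta\big)+C\sqrt\theta+o(1).
\]
The null limit has a continuous distribution function. So this is at most $\alpha+\eta$ for small $\theta$ and large $n$. \qed

\subsection{Proof of Theorem~\ref{th:blind}(a)}\label{pf:blind}

Throughout, $n$ is large. Put $L=(\log n)^\Lambda$ and $s=n^{-1/d}$. For small constants $c_1,c_2$ chosen below, set
\[
w=L^6s^{(d-2)/(d+2)},\qquad r=Ls,\qquad\gamma=c_1sL^{1-d},\qquad\rho=c_2wL^{-2d},\qquad\eps=\rho\gamma/8 .
\]
Then $w\to0$, each of $r,\gamma,\rho,\eps$ is $o(w)$, and
\begin{equation}\label{eq:par}
\eps^2nw^d\asymp L^{14}.
\end{equation}

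\noindent\textbf{Step 1: Heavy atoms.} Let $m=\lfloor1/(4dw)\rfloor-1$. For a shift $o\in[0,1]^d$, define breakpoints $t_{k,i}=(i+o^{(k)})w\le1/(4d)$, where $k\le d$ and $1\le i\le m$. For $\nu\in\{0,\ldots,m\}^d$ set
\[
z_\nu=w\nu,\qquad p_\nu=w\sum_{k}\sum_{i\le\nu^{(k)}}t_{k,i}\in[0,1].
\]
For $\theta\in\{1-\eps,1,1+\eps\}$ we have
\[
\max_\nu\,(z_\nu\cdot u-\theta p_\nu)=w\sum_{k,i}(u^{(k)}-\theta t_{k,i})_+ .
\]
In the unit cube, index $\nu$ attains this maximum on a closed box $C_\nu^\theta$ bounded by the dilated breakpoints. For $\theta=1$, call the maximum $\varphi(u)$ and the box $C_\nu$. Note that $|C_\nu|\ge w^d$.

Write $*=(m,\ldots,m)$. In each coordinate, dilation multiplies the first $m$ intervals by $\theta$, and changes the length of the last by a fraction at most $\eps/(4d-1)$. Hence
\begin{equation}\label{eq:dilate}
|C_\nu^{1+\eps}|\ge(1+\eps/2)|C_\nu|,\qquad|C_\nu^{1-\eps}|\le(1-\eps/2)|C_\nu|\qquad(\nu\ne*).
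\end{equation}

\noindent\textbf{Step 2: Light atoms.} A \emph{vertex} is one of the $m^d$ points $v=(t_{1,i_1},\ldots,t_{d,i_d})$. Let $B_v=v+[-8dr,8dr]^d$. These cubes are disjoint. By \textbf{(G2)} and $d\ge3$, the cube $v+[-r,r]^d$ contains at least $d$ grid points, while $\#B_v\lesssim L^d$.

Call $v$ \emph{good} if every grid point in $B_v$ differs from $v$ by at least $\gamma$ in every coordinate. For a uniformly random shift, the expected number of vertices in a set $E$ is at most $|E|w^{-d}$. The expected number of bad vertices is therefore $O(n\gamma r^{d-1}w^{-d})=O(c_1w^{-d})$. For small $c_1$ we can thus fix a shift with $M\asymp w^{-d}$ good vertices.

Let $v$ be good. The set $\partial\varphi(v)$ is a cube of side $w$. For $x$ in the concentric cube of side $w/2$, the function $e(u)=\varphi(u)-\varphi(v)-x\cdot(u-v)$ satisfies
\[
e(u)\ge\tfrac w4\|u-v\|_\infty\ \text{ for all }u,\qquad e(u)\le dwr\ \text{ on }v+[-r,r]^d .
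\]
Choose $x=x_v$ in that cube so that $|e(h)-e(\tilde h)|\ge\rho\|h-\tilde h\|$ for all grid points $h,\tilde h\in B_v$. This is possible for small $c_2$, since each of the $O(L^{2d})$ pairs excludes a slab of width $2\rho$.

Let $D_v$ consist of the $d$ grid points with the smallest values of $e$. They satisfy $e\le dwr$, and so lie in $B_v$. We claim that
\begin{equation}\label{eq:gap}
e(h)-e(h_0)\ge\rho\|h-h_0\|\qquad\text{for all }h_0\in D_v,\ h\in\mathcal H_n\setminus D_v .
\end{equation}
For $h\in B_v$ this follows from the choice of $x_v$. For $h\notin B_v$ we have $e(h)\ge2dwr$, so the left side is at least $e(h)/2\ge w\|h-h_0\|_\infty/16$, which suffices.

Choose a unit vector $b_v$ such that $b_v\cdot h$ is constant on $D_v$. For some coordinate $k$ we have $\sum_v|b_v^{(k)}|\ge M/d$. Orient the vectors so that all $b_v^{(k)}\ge0$. With $\pi=wM/n$, define
\[
x_v^\pm=x_v\pm\tfrac\rho4b_v,\qquad
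\bar\mu^\pm=(1-\pi)\sum_\nu|C_\nu|\,\delta_{z_\nu}+\frac wn\sum_{v\text{ good}}\delta_{x_v^\pm}.
\]
All atoms have norm at most $1/2$. The means of $\bar\mu^+$ and $\bar\mu^-$ differ by at least
\[
\frac{\pi\rho}{2d}\asymp\frac{w^{2-d}}{nL^{2d}}=L^{12-8d}\,n^{-\frac6{d+2}+\frac4{d(d+2)}},
\]
which exceeds $n^{-6/(d+2)}$ for large $n$.

Generate $\bar X_i\sim\bar\mu^{\zeta_i}$ by first drawing its \emph{type}, which is an index $\nu$ or a good vertex $v$. The law of the types does not depend on $\zeta$. Let $N_\nu$ count the observations of type $\nu$. Let $\mathcal E$ be the event that every vertex is drawn at most $d$ times, and that
\[
\big|N_\nu-n|C_\nu|\big|\le\eps n|C_\nu|/8\qquad\text{for all }\nu .
\]
The first requirement fails with probability at most $Mw^{d+1}\to0$. By \eqref{eq:par}, $\pi=o(\eps)$, and Chernoff's bound shows that the second fails with probability at most $2n\exp(-cL^{14})\to0$. We now work on $\mathcal E$.

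\medskip\noindent\textbf{Step 3: A restricted assignment problem.} Maximize $\sum_i\bar X_i\cdot\hat R_i$ subject to the restriction that observations of type $v$ are matched into $D_v$. This is feasible on $\mathcal E$. Since $b_v\cdot h$ is constant on $D_v$, \emph{the set of maximizers does not depend on $\zeta$}. We will show that removing the restriction leaves this set unchanged.

Fix a restricted maximizer. Linear programming duality gives numbers $\hat\varphi(h)$ and $\hat p_i$ such that
\begin{equation}\label{eq:LP}
\hat\varphi(h)+\hat p_i\ge\bar X_i\cdot h
\end{equation}
for all allowed pairs, with equality for matched pairs. All observations of type $\nu$ share the value $\hat p_\nu=\max_h(z_\nu\cdot h-\hat\varphi(h))$. Normalize so that $\hat p_*=p_*$, and put $\tilde\varphi(u)=\max_\nu(z_\nu\cdot u-\hat p_\nu)$. Then $\tilde\varphi\le\hat\varphi$ on the grid. If $h$ is matched to a heavy atom $z_\nu$, then $\tilde\varphi(h)=\hat\varphi(h)$, and $\nu$ attains the maximum in $\tilde\varphi(h)$.

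We may assume that each $D_v$ contains a point at which $\hat\varphi=\tilde\varphi$. Otherwise all of $D_v$ is matched to observations of type $v$. In that case, lower $\hat\varphi$ on $D_v$ and raise the $\hat p_i$ of those observations by a common amount, until such a point appears. This preserves \eqref{eq:LP}, the equalities for matched pairs, and every $\hat p_\nu$.

\medskip\noindent\textbf{Step 4: The potential is nearly deterministic.} We claim that
\begin{equation}\label{eq:rigid}
|\hat p_\nu-p_\nu|\le\eps\qquad\text{for all }\nu .
\end{equation}
The argument is a comparison principle of the kind used for discrete Monge--Amp\`ere equations \cite{OP}.

First let $a_\nu=\hat p_\nu-(1+\eps)p_\nu$ and $\mathcal A=\{\nu:a_\nu<a_*\}$. Suppose that $\nu\in\mathcal A$ and $h\in C_\nu^{1+\eps}$. Then $z_\nu\cdot h-\hat p_\nu>z_\lambda\cdot h-\hat p_\lambda$ for every $\lambda\notin\mathcal A$. So a grid point in this box is matched either to a heavy atom with index in $\mathcal A$ or to a light atom. The box meets at most $2^d$ of the cubes $B_v$, so at most $d2^d$ of its points are matched to light atoms. Hence
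\[
\sum_{\nu\in\mathcal A}\big(\#\operatorname{int}C_\nu^{1+\eps}-d2^d\big)\le\sum_{\nu\in\mathcal A}N_\nu .
\]
By \textbf{(G2)}, \eqref{eq:par} and \eqref{eq:dilate}, each term on the left is at least $(1+\eps/4)n|C_\nu|>N_\nu$. So $\mathcal A$ is empty, which gives $\hat p_\nu-p_\nu\ge-\eps(p_*-p_\nu)\ge-\eps$.

Next let $a_\nu=\hat p_\nu-(1-\eps)p_\nu$ and $\mathcal A=\{\nu:a_\nu>a_*\}$. By the same comparison, a grid point matched to an atom with index in $\mathcal A$ cannot lie in $C_\lambda^{1-\eps}$ for any $\lambda\notin\mathcal A$. Thus $\sum_{\nu\in\mathcal A}N_\nu\le\sum_{\nu\in\mathcal A}\#C_\nu^{1-\eps}$. Each term on the right is at most $(1-\eps/4)n|C_\nu|<N_\nu$. So $\mathcal A$ is again empty, and \eqref{eq:rigid} follows.

\medskip\noindent\textbf{Step 5: Removing the restriction.} For $h_0\in D_v$ and any grid point $h$, we claim that
\begin{equation}\label{eq:lip}
\big|(\tilde\varphi-\varphi)(h)-(\tilde\varphi-\varphi)(h_0)\big|\le\tfrac\rho2\|h-h_0\| .
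\end{equation}
If $\|h-h_0\|\ge\gamma/2$, this holds because the left side is at most $2\eps=\rho\gamma/4$. Otherwise, since $v$ is good, both points lie in the same box $C_\nu$, at distance at least $\gamma/2$ from all breakpoint hyperplanes. At such points, $z_\nu\cdot u-p_\nu$ exceeds every other affine piece of $\varphi$ by at least $w\gamma/2>2\eps$. So $\tilde\varphi-\varphi=p_\nu-\hat p_\nu$ at both points, and the left side vanishes.

Let observation $i$ have type $v$. Choose $h_0\in D_v$ with $\hat\varphi(h_0)=\tilde\varphi(h_0)$, and let $h\notin D_v$ be a grid point. Using \eqref{eq:LP} at $h_0$, then \eqref{eq:gap}, \eqref{eq:lip} and $\|\bar X_i-x_v\|=\rho/4$, we get
\[
\hat\varphi(h)+\hat p_i-\bar X_i\cdot h\ge\tilde\varphi(h)-\tilde\varphi(h_0)-\bar X_i\cdot(h-h_0)\ge\tfrac\rho4\|h-h_0\|>0 .
\]
Thus \eqref{eq:LP} holds strictly for every forbidden pair. By duality, the unrestricted problem has exactly the same maximizers as the restricted one.

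\medskip\noindent\textbf{Step 6: Absolute continuity.} Put $X_i=\bar X_i+\tau\xi_i$, where the $\xi_i$ are independent and uniform in the unit ball. Let $\mu_n^\pm$ be the resulting laws. Their means are those of $\bar\mu^\pm$. There are finitely many possible samples $(\bar X_i)$. So for small $\tau=\tau_n>0$, the rank vector is the maximizer for $(\bar X_i)$ with the largest value of $\sum_i\xi_i\cdot\hat R_i$, and it is almost surely unique. On $\mathcal E$ it does not depend on $\zeta$. For $\zeta=(+,\ldots,+)$ the sample is i.i.d., and the rank vector is uniform. The total variation distance is therefore at most $\PP(\mathcal E^c)\to0$. \qed

\subsection{Proof of Theorem~\ref{th:blind}(b)}\label{pf:lattice}

On the four quarters of each interval $((l-1)/k,l/k]$, let $f$ take the values $0,-1,1,0$. Then $\int_0^1 sf(s)\,ds=1/(16k)$. Let $\mu_n^\pm$ be the law of $(S\mathbf e_1+\tau\xi)/2$, where $S$ has density $1\pm f$ and $\xi$ is independent and uniform in the unit ball. The two means are $1/(16k)$ apart.

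At $\tau=0$, an assignment is optimal if and only if it sends the $l$th group of $n/k$ ordered $S_i$'s to the $l$th layer of the lattice, for every $l$. For small $\tau_n>0$, with probability at least $1-1/n$, the rank vector is the assignment of this form that maximizes $\sum_i\xi_i\cdot\hat R_i$.

Whenever $S_i$ lies in the middle half of one of the $k$ intervals, redraw it uniformly from that middle half. This produces an i.i.d.\ uniform sample, whatever $\zeta$ is. Observations that are not redrawn keep their positions in the ordering. If the empirical distribution function of the new sample is uniformly within $1/(4k)$ of the identity, then all observations in the $l$th middle half belong to the $l$th group in both samples. By the Dvoretzky--Kiefer--Wolfowitz inequality, the two rank vectors therefore differ with probability at most $2\exp(-n/(8k^2))+2/n$. This tends to zero for $d\ge3$. \qed

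\subsection{Proof of Theorem~\ref{th:best}}\label{pf:best}

Since $T_n\ge\dcov_n$, by \eqref{eq:basic} it suffices to prove that $\E T_n^2\lesssim n^{-2/d}$ under $\mathrm H_0$. Let $\sigma_n$ be the empirical law of the rank pairs minus the product of its marginals. Choose $J$ with $2^J\asymp n^{1/d}$, and fix directions $a,a'$.

Enclose the first grid in a centered cube of side $3\sqrt d$ with an edge parallel to $a$, and subdivide this cube dyadically. Consider admissible points $(x_i)$, a potential $\varphi$ for them as in Appendix~\ref{pf:upper}, and a level $t$. Let $A_j$ be the union of the level-$j$ cubes whose closures miss $F_+$. Call a cube \emph{cut} if its closure meets both $F_-$ and $F_+$. There are $O(P_j2^{j(d_1-1)})$ cut cubes at level $j$. For $j\le J$ they contain $O(P_jn2^{-j})$ grid points, by \textbf{(G3)}. We have $A_j\subset A_{j+1}$. The cut cubes of level $j$ cover $A_{j+1}\setminus A_j$, and also every $\hat R_i$ with $\one(a\cdot x_i\le t)\ne\one(\hat R_i\in A_j)$.

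By monotonicity of $\partial\varphi$, the set $F_+$ is preserved by translation in direction $a$. So $A_j$ is an initial segment of each column of cubes in that direction. If two adjacent columns have different heights, the cubes of the shorter column between those heights are cut. List the columns along a path through adjacent ones. Then $A_j$ is determined by its first height and by integer increments of total absolute size $O(P_j2^{j(d_1-1)})$.

Define $A_j'$ in the same way, and let $q_j=\lceil P_j+P_{j+1}+P_j'+P_{j+1}'\rceil$. The encoding above shows that, over all $\varphi,\varphi',t,t'$ with $q_j=q$, there are at most $\exp(Cq2^{j(d-1)})$ possible sets
\[
E_j=\big[(A_{j+1}\setminus A_j)\times A_{j+1}'\big]\cup\big[A_j\times(A_{j+1}'\setminus A_j')\big].
\]
Under $\mathrm H_0$, the number of rank pairs in each of these two products is hypergeometric with $O(qn2^{-j})$ draws. Hoeffding's inequality for sampling without replacement \cite{Hoe} gives
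\[
\PP\big(|\sigma_n(E_j)|>zq\,2^{j(d/2-1)}n^{-1/2}\big)\le4\exp\big(-cz^2q2^{j(d-1)}\big).
\]
Take a union bound over the sets and over $q\ge1$. We obtain variables $\Xi_j(a,a')$ with $\E\Xi_j^2\le C$, such that $|\sigma_n(E_j)|\le\Xi_jq_j2^{j(d/2-1)}n^{-1/2}$ simultaneously for all $\varphi,\varphi',t,t'$.

Now $\sigma_n(A_0\times A_0')=0$, since $A_0$ contains either all grid points or none. So the empirical covariance of $\one(a\cdot x_i\le t)$ and $\one(a'\cdot y_i\le t')$ is at most
\[
\sum_{j<J}\Xi_jq_j2^{j(d/2-1)}n^{-1/2}+C(P_J+P_J')2^{-J}
\]
in absolute value. Its $L^2$ norm over $|t|,|t'|\le1$ is bounded by \eqref{eq:P}, uniformly in the potentials. Integrating over the directions and using \eqref{eq:rep}, we conclude that
\[
(\E T_n^2)^{1/2}\lesssim n^{-1/2}\sum_{j<J}2^{j(d/2-1)}+2^{-J}\lesssim n^{-1/d},
\]
because $d\ge3$. \qed

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:strip}
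In any dimension $d$, let $h_{(1)},\ldots,h_{(n)}$ be a grid satisfying \textbf{(G1)}, ordered by first coordinate. Uniformly in $0\le k\le n$,
\[
\Big\|\frac1n\sum_{i\le k}\Phi(h_{(i)})-\int_{u\in[0,1]^d:\,u^{(1)}\le k/n}\Phi(u)\,du\Big\|\lesssim n^{-1/2}.
\]
\end{lemma}

\begin{proof}
The expression is $\|\int\Phi\,d\sigma\|$ for a signed measure $\sigma$ of mass zero and total variation at most $2$. By \textbf{(G1)}, $|\sigma(B)|\le D:=2(\log n)^\Lambda/n$ for every box $B$. If $d=1$, the norm is $O(D)$ by the definition of $\Phi$.

Let $d\ge2$. For $\|\xi\|\le1$, integration by parts gives $|\hat\sigma(\xi)|\lesssim D\|\xi\|$. For $K\ge1$ let $B=[0,1/K]^d$. The Fourier transform of $\one_B$ has modulus at least $cK^{-d}$ on $\|\xi\|\le K$. By Plancherel's theorem,
\[
\int_{\|\xi\|\le K}|\hat\sigma(\xi)|^2d\xi\lesssim K^{2d}\int\sigma(x-B)^2dx\lesssim K^{2d}\min\{D^2,DK^{-d}\}.
\]
Summing over dyadic values of $K$ gives
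\[
\Big\|\int\Phi\,d\sigma\Big\|^2\lesssim D^2+\sum_K\min\{K^{d-1}D^2,D/K\}\lesssim D^{1+1/d}=o(1/n).\qedhere
\]
\end{proof}

\end{document}
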